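\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\RMSE}{\mathrm{RMSE}}

\begin{document}

\title{The continuum planted directed polymer: tracking a fractional Brownian path on the line has a transition if and only if $H>2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the planted directed polymer, a student with a diffusive prior infers the path of a teacher from noisy images. Kim and Lamacraft conjectured that in one dimension any nonzero signal suffices, however badly the student misjudges its strength. We prove this for their continuum model and determine how far it extends when the teacher follows a fractional Brownian motion of Hurst exponent $H$. For $H\le 2/3$, which includes the Brownian teacher, all moments of the tracking error are bounded in time at every positive signal strength. For $H>2/3$ there is a positive and finite critical strength. Above it the error is bounded. Below it the error grows at least like $t^H$, the order of the teacher's own displacement. The lattice model is not treated.
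\end{abstract}

\maketitle

\section{Introduction}

Many problems of Bayesian inference are disordered systems in disguise: the posterior is a Gibbs measure, and the data play the part of the disorder \cite{ZK}. A `teacher' generates the data from a hidden signal, and a `student' tries to recover it. If the student knows the teacher's model, there are exact symmetries between the two. If not, these symmetries are lost, and the student can be captured by accidental structure in the noise.

The planted directed polymer of Kim and Lamacraft \cite{KL} is a simple setting for this competition. The signal is the path of a walker, and the data are images in which the walker is a faint spot on a background of white noise. The posterior describes a directed polymer in a random medium, attracted to the true path. With no signal, the polymer follows the noise and wanders a distance $t^{2/3}$. Reference~\cite{KL} conjectures, on numerical and heuristic grounds, that in one dimension an arbitrarily weak signal changes this: the tracking error saturates, and the inferred path has the teacher's wandering exponent $\alpha=1/2$.

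We prove this conjecture for the continuum model of Ref.~\cite{KL}. We also let the student be wrong about the teacher's dynamics, by allowing the teacher to wander as $t^H$. The absence of a transition persists up to and including $H=2/3$. For every $H>2/3$ there is a sharp transition, even though the problem is one dimensional.

A scaling argument locates this boundary. Let $g$ be the strength of the attraction. Over a time $T$ the polymer wanders a distance $T^{2/3}$, so it collects a reward of order $gT^{1/3}$ from a slower teacher. The cost of keeping the polymer near the teacher is also of order $T^{1/3}$. For small $g$ the reward appears to lose, and it wins only because further gains accumulate over many scales. For a faster teacher the cost is $T^{2H-1}$, while the reward is only $gT^{1-H}$.

Section~\ref{sec:statement} states the problem, the result, and the known facts we use. Section~\ref{sec:bound} shows that a finite-time criterion implies bounded error. Sections~\ref{sec:slow} and \ref{sec:fast} treat $H\le2/3$ and $H>2/3$. Section~\ref{sec:diagram} returns to the Brownian teacher, and Sec.~\ref{sec:conclusion} discusses earlier work and open questions.

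\section{Statement of the tracking problem}\label{sec:statement}

In the continuum model of Ref.~\cite{KL}, the student's unnormalised posterior obeys
\begin{equation}\label{eq:KL}
\partial_t q=\nu_{\rm S}\,\partial_x^2q+\Big(\frac{\epsilon_{\rm S}\sigma_{\rm T}}{\sigma_{\rm S}^2}\,\xi+\frac{\epsilon_{\rm S}\epsilon_{\rm T}}{\sigma_{\rm S}^2}\,\delta(x-\gamma_t)\Big)q,\qquad q(0,\cdot)=\delta_0 .
\end{equation}
Here $\xi$ is space-time white noise, taken in the It\^o sense, and $\gamma$ is the teacher's path. The true signal and noise strengths are $\epsilon_{\rm T},\sigma_{\rm T}$, and the student assumes the values $\epsilon_{\rm S},\sigma_{\rm S}$. All parameters are positive. Rescaling space and time gives
\begin{equation}\label{eq:model}
\partial_tq=\tfrac12\partial_x^2q+\big(\xi+g\,\delta(x-\gamma_t)\big)q,\qquad g=\frac{\epsilon_{\rm T}\sigma_{\rm S}^2}{\epsilon_{\rm S}\sigma_{\rm T}^2}.
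\end{equation}
We take $\gamma$ to be a two-sided fractional Brownian motion independent of $\xi$. It is a centred Gaussian process with
\[
\gamma_0=0,\qquad \E(\gamma_t-\gamma_s)^2=A|t-s|^{2H},\qquad 0<H<1,\quad A>0 .
\]
The teacher of Ref.~\cite{KL} has $H=1/2$.

Let $Z(s,x;t,y)$ be the Green's function of Eq.~\eqref{eq:model} at $g=0$. Write $\hat s=(s,\gamma_s)$ for a point on the teacher's path. For $P=(s,x)$ and $Q=(t,y)$, the Green's function at $g>0$ is defined by the Duhamel series
\begin{equation}\label{eq:series}
Z_g(P;Q)=\sum_{n\ge0}g^n\int_{s<s_1<\dots<s_n<t}Z(P;\hat s_1)Z(\hat s_1;\hat s_2)\cdots Z(\hat s_n;Q)\,ds_1\cdots ds_n .
\end{equation}
We call the $s_i$ \emph{contacts}. The inferred position $x_t$ is a sample from the posterior density
\[
Z_g(\hat0;t,y)/\mathcal Z_g(t),\qquad \mathcal Z_g(t)=\int Z_g(\hat 0;t,y)\,dy .
\]
The error is $\RMSE(t)=[\E(x_t-\gamma_t)^2]^{1/2}$, averaged over the teacher, the noise and the sample.

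\begin{theorem}\label{thm:main}
For every $H\in(0,1)$ and $A>0$ there is a threshold $g_c=g_c(H,A)\in[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(a)] If $g>g_c$, then $\sup_{t>0}\E|x_t-\gamma_t|^p<\infty$ for every $p\ge1$. In particular $\E x_t^2\sim At^{2H}$.
\item[(b)] If $H\le2/3$, then $g_c=0$.
\item[(c)] If $H>2/3$, then $g_c>0$. More precisely, given $\delta>0$, we have $\E x_t^2=O(t^{4/3+\delta})$ for all sufficiently small $g$.
\item[(d)] If $H>2/3$ and $0<g<g_c$, then $\liminf_{t\to\infty}t^{-H}\,\RMSE(t)>0$.
\end{enumerate}
\end{theorem}

Constants $c,C$ may depend on $H,A,g$ and on the order of the moment considered, unless stated otherwise. We write $\|\cdot\|_p$ for the norm in $L^p(\Prob)$, and $\E_\xi$ for the noise average at fixed $\gamma$.

\subsection{Relation to the directed polymer problem}

The function $Z$ is the partition function of the continuum directed polymer \cite{AKQ}. Its mean is the heat kernel $\varrho_{t-s}(y-x)$. We use two groups of known facts.

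\medskip\noindent\textbf{(P1)} \cite{AJRS} The function $Z$ is continuous and positive, satisfies the Chapman--Kolmogorov equation, and is independent over disjoint time intervals. The law of $Z/\varrho$ is invariant under translations, reflections and shears. For all $P,Q$, normalised products of $Z$ are the finite-dimensional distributions of a measure on continuous paths from $P$ to $Q$, the polymer measure. For $x\le x'$, the ratio $Z(s,x;t,z)/Z(s,x';t,z)$ is nonincreasing in $z$. Finally, there is a constant $k$ such that for each $t_0$,
\begin{equation}\label{eq:short}
\Big(\frac{Z(s,x;t,y)}{\varrho_{t-s}(y-x)}\Big)^{\pm1}\le \Xi\,(1+|x|+|y|)^k\qquad(0\le s<t\le t_0,\ x,y\in\R),
\end{equation}
where the random variable $\Xi\ge1$ has all moments.

\medskip\noindent\textbf{(P2)} \cite{CG1,CG2,CGH} Uniformly in $t\ge1$ and $y\in\R$, each of
\[
\Big|\ln Z(0,0;t,y)+\frac t{24}+\frac{y^2}{2t}\Big|,\qquad \sup_{z}\Big(\ln Z(0,0;t,z)+\frac t{24}+\frac{z^2}{4t}\Big)
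\]
exceeds $\lambda t^{1/3}$ with probability at most $Ce^{-c\lambda}$.

\medskip
It follows from Eq.~\eqref{eq:series} that $Z_g$ increases with $g$ and satisfies the Chapman--Kolmogorov equation. Assigning each contact one of two labels shows that
\begin{equation}\label{eq:reexpand}
Z_{g+\eta}\ \text{is given by Eq.~\eqref{eq:series} with $Z$ replaced by $Z_g$ and $g$ by $\eta$.}
\end{equation}
Averaging term by term and using $\varrho_t\le t^{-1/2}$ gives, uniformly in $\gamma$,
\begin{equation}\label{eq:annealed}
\E_\xi Z_g(s,x;t,y)\le C(t-s)^{-1/2}e^{C(t-s)},\qquad \E_\xi\mathcal Z_g(t)\le Ce^{Ct}.
\end{equation}

Now replace the delta function by an even, smooth probability density $V_r$ supported in $[-r,r]$. The series then equals $Z(P;Q)$ times the polymer average of $\exp\big(g\int V_r(X_u-\gamma_u)\,du\big)$. As $r\to0$ it converges to $Z_g$, by continuity and the domination \eqref{eq:short}. H\"older's and Jensen's inequalities survive the limit. Hence $Z_g(P;Q)$ and its integrals over $y$ are log-convex in $g$, and
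\begin{equation}\label{eq:jensen}
\ln\frac{Z_g(P;Q)}{Z(P;Q)}\ge g\int_s^t\frac{Z(P;\hat u)Z(\hat u;Q)}{Z(P;Q)}\,du .
\end{equation}
The integrand is the density of the unplanted polymer at the teacher's position.

We also need bounds that hold at all times simultaneously.

\begin{lemma}\label{lem:uniform}
(i) For each $u$ there is a variable $\Xi_u\ge0$, with exponential tails uniform in $u$, such that for $2\le u-s\le3$ and all $z$,
\[
e^{-\Xi_u}Z(\widehat{u-1};u,z)\le Z(\hat s;u,z)\le e^{\Xi_u}Z(\widehat{u-4};u,z).
\]
(ii) For $\ell\ge1$ there is $D_\ell\ge0$ with $\|D_\ell\|_p\le C_p\ell^{1/3}\ln(2\ell)$ for all $p$, such that for $0\le s<t\le\ell$ and $\theta\ge0$,
\begin{align}
e^{(t-s)/24}Z(\hat s;\hat t)&\le(t-s)^{-1/2}\exp\big(D_\ell+C_0\theta^2(t-s)-\theta|\gamma_t-\gamma_s|\big),\label{eq:pp}\\
e^{(t-s)/24}\int e^{\theta|y-\gamma_s|}Z(\hat s;t,y)\,dy&\le\exp\big(D_\ell+C_0\theta^2(t-s)\big).\label{eq:pl}
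\end{align}
Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
(i) Condition on $\gamma$ and use Eq.~\eqref{eq:short} centred at $\gamma_u$. A heat kernel of duration between $2$ and $3$ dominates one of duration $1$, and is dominated by one of duration $4$. The difference in variances absorbs the polynomial factors. We can take $\Xi_u=2\ln\Xi+C(1+o^2)$, where $o$ is the oscillation of $\gamma$ on $[u-4,u]$.

(ii) We claim that for some $c_0>0$,
\[
Z(\hat s;t,y)\le(t-s)^{-1/2}\exp\Big(D_\ell-\frac{t-s}{24}-c_0\frac{(y-\gamma_s)^2}{t-s}\Big).
\]
For $t-s\le10$ this follows from Eq.~\eqref{eq:short}, centred at $\gamma_{\lfloor s\rfloor}$. Otherwise put $u=\lfloor s\rfloor+3$ and $v=\lfloor t\rfloor-1$. By (i),
\[
Z(\hat s;t,y)\le e^{\Xi_u}\int Z(\widehat{u-4};v,z)\,Z(v,z;t,y)\,dz .
\]
Bound the first factor by the supremum in (P2), and the second by Eq.~\eqref{eq:short} centred at $\gamma_{u-4}$. Then do the Gaussian integral. Polynomial factors are absorbed by decreasing $c_0$ and adding $C\ln(2\ell)$ to $D_\ell$.

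For each of the $O(\ell^2)$ pairs $(\lfloor s\rfloor,\lfloor t\rfloor)$, the resulting exponent has exponential tails on the scale $\ell^{1/3}$. Taking the maximum proves the claim. Both stated bounds follow from $c_0d^2/(2\tau)\ge\theta|d|-\theta^2\tau/(2c_0)$, after enlarging $D_\ell$ by a constant.
\end{proof}

\section{Bound phase}\label{sec:bound}

Define
\[
\Psi_g(t)=\E\ln Z_g(\hat0;\hat t)+t/24 .
\]
We say that $g$ \emph{binds} if
\begin{equation}\label{eq:binds}
\limsup_{T\to\infty}\ \inf_{|t-T|\le1}\Psi_g(t)=\infty ,
\end{equation}
and we let $g_c$ be the infimum of the binding values. Every $g>g_c$ binds, by monotonicity.

The threshold is finite. Keep only the term of Eq.~\eqref{eq:series} with $n=\lfloor t/2\rfloor-1$ contacts, and restrict to $s_k\in[2k-1,2k]$. Jensen's inequality and (P2) give $\Psi_g(t)\ge n\ln g-Ct$, with $C$ independent of $g$. So all large $g$ bind.

The rest of this section proves Theorem~\ref{thm:main}(a).

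\subsection{Growth of the partition function}

Let
\[
W_r=\iint Z(\hat0;1,z)\,Z_g(1,z;r,y)\,dz\,dy .
\]
This is the partition function up to time $r$ with no contacts before time $1$.

\begin{lemma}\label{lem:growth}
If $g>g_c$, there is $\kappa>0$ such that $\Prob(\ln W_r+r/24<\kappa r)\le C_pr^{-p}$ for all $p$ and all $r\ge2$.
\end{lemma}

\begin{proof}
Write $g=g_1+\eta$ with $g_1>g_c$ and $\eta>0$. Choose $T\ge3$ such that $\Psi_{g_1}(t)+\ln\eta\ge1$ for $|t-T|\le1$. We may assume $r\ge3T$.

In the expansion \eqref{eq:reexpand}, keep the term with $n=\lfloor r/T\rfloor-1$ contacts, restricted to $s_k\in[kT,kT+1]$. Bound its first and last factors below by their values at $g=0$. Jensen's inequality gives
\[
\ln W_r+\frac r{24}\ge\sum_{k=1}^{n-1}Y_k-R,
\]
where $R$ has bounded moments and
\[
Y_k=\ln\eta+\int_{kT}^{kT+1}\!\int_{(k+1)T}^{(k+1)T+1}\Big(\ln Z_{g_1}(\hat s;\hat t)+\frac{t-s}{24}\Big)dt\,ds .
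\]
The $Y_k$ are identically distributed, with mean at least $1$. They have all moments, by (P2) and Eq.~\eqref{eq:annealed}.

Given $\gamma$, the $Y_k$ with $k$ of one parity are independent. Hence $\|\sum(Y_k-\E_\xi Y_k)\|_p\le C\sqrt n$.

It remains to control the dependence on the teacher. We have $\E_\xi Y_k=f(\omega_k)$, where $\omega_k=\gamma_{kT+\cdot}-\gamma_{kT}\in C[0,T+1]$. By (P2), $f(\omega)\ge-C(1+\|\omega\|_\infty^2)$. Also $f$ is lower semicontinuous: the contribution of $\ln Z$ is continuous, and Fatou's lemma applies to the series and to $\ln(Z_{g_1}/Z)\ge0$. By monotone approximation there is a bounded Lipschitz function $\varphi$ such that
\[
f\ge\tilde f:=\varphi-C(1+\|\cdot\|_\infty^2),\qquad \E\tilde f(\omega_k)\ge1/2 .
\]

Increments of $\gamma$ over bounded intervals a distance $j$ apart have covariance $O(j^{2H-2})$, and are uncorrelated if $H=1/2$. So any sum $\sum_{k<n}\pm\omega_k(t_k)$ has standard deviation at most $Cn^{H'}$, where $H'=\max(H,1/2)$. The Cameron--Martin gradient of $\sum\tilde f(\omega_k)$ therefore has norm at most $Cn^{H'}(1+\max_k\|\omega_k\|_\infty)$. The Gaussian Poincar\'e inequality $\|F-\E F\|_p\le C_p\|\nabla F\|_p$ \cite{Pisier} gives
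\[
\Big\|\sum_k\big(\tilde f(\omega_k)-\E\tilde f(\omega_k)\big)\Big\|_p\le Cn^{H'}\ln(2n).
\]
Since $H'<1$ and $p$ is arbitrary, Markov's inequality proves the lemma with $\kappa=1/(4T)$.
\end{proof}

\subsection{The last contact}

Fix $t$, and decompose Eq.~\eqref{eq:series} by the last contact:
\[
Z_g(\hat0;t,y)=\int_{[0,t)}\mu(ds)\,Z(\hat s;t,y),\qquad \mu(ds)=\delta_0(ds)+gZ_g(\hat0;\hat s)\,ds .
\]
For integers $r\ge0$ let $I_r=[0,t)\cap(t-r-1,t-r]$. Let $\nu_r(dy)$ be the part of the posterior with last contact in $I_r$. It is a measure of mass at most one.

We first bound the normalisation from below. For $r\ge3$ put $u=t-r+2$. Apply the same decomposition at time $u$, and keep only $s\in I_r$. Lemma~\ref{lem:uniform}(i) gives
\[
\mathcal Z_g(t)\ge\mu(I_r)\,e^{-\Xi_u}\,W',
\]
where $W'$ is a translate of $W_{r-1}$. For $r\le2$, Eq.~\eqref{eq:short} gives $\mathcal Z_g(t)\ge\mu(I_r)e^{-R}$, where $R$ has bounded moments. Note also that $W_r\ge\mathcal Z_0(r)$, and that the negative part of $\ln\mathcal Z_0(r)+r/24$ is $O(r^{1/3})$ in every $L^p$, by (P2).

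Next apply Eq.~\eqref{eq:pl} on the interval $[t-r-1,t]$, with $\theta=1/(r+1)$. The factor $\mu(I_r)$ cancels, and we obtain
\[
\int\exp\Big(\frac{|y-\gamma_t|}{r+1}\Big)\nu_r(dy)\le e^{\beta_r}.
\]
By Lemma~\ref{lem:growth} and the bounds just given, the exponent satisfies
\[
\|(\beta_r)_+\|_p\le C_p(r+1),\qquad \Prob(\beta_r>-\kappa r/2)\le C_p(r+1)^{-p}
\]
for all $p$, uniformly in $t$.

The $\nu_r$-mass of $\{|y-\gamma_t|>\lambda(r+1)\}$ is at most $\min(1,e^{\beta_r-\lambda})$. Hence
\[
\int|y-\gamma_t|^p\,\nu_r(dy)\le C_p(r+1)^p\min\big\{e^{\beta_r},\,(1+(\beta_r)_+)^p\big\}.
\]
The expectation of the right side decays faster than any power of $r$, uniformly in $t$. Summing over $r$ proves Theorem~\ref{thm:main}(a). \qed

\section{Slow teacher: $H\le2/3$}\label{sec:slow}

We show that every $g>0$ binds. The strategy comes from the solution of the slow bond problem by Basu, Sidoravicius and Sly \cite{BSS}: average over translates of the defect, and collect a gain from nearly optimal detours on each of many scales. We construct the detours in the scaling limit.

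\subsection{Scaling limit}

Put $\lambda=2^{1/3}T^{2/3}$ and
\[
\LL_T(s,x;t,y)=2^{1/3}T^{-1/3}\Big(\ln Z(sT,\lambda x;tT,\lambda y)+\frac{(t-s)T}{24}\Big).
\]
We use three more known results.

\medskip\noindent\textbf{(P3)} \cite{Wu} As $T\to\infty$, $\LL_T$ converges in law, locally uniformly on $\{s<t\}$, to the directed landscape $\LL$.

\medskip\noindent\textbf{(P4)} \cite{DOV,DSV,BGH} The landscape is continuous and independent over disjoint time intervals. It satisfies
\[
\LL(P;Q)=\max_z\,[\LL(P;t,z)+\LL(t,z;Q)]
\]
at every intermediate time $t$. For fixed times, $\LL+(y-x)^2/(t-s)$ grows at most polylogarithmically in $x,y$. The law of this sum is invariant under translations, reflections and shears, and under scaling time, space and length by $\tau,\tau^{2/3},\tau^{1/3}$.

A geodesic is a continuous path along which $\LL$ is additive. Almost surely, leftmost and rightmost geodesics exist between all pairs of points at distinct times, and they are monotone in the endpoints. Geodesics with endpoints in a compact subset of $\{s<t\}$ form a compact family. For fixed endpoints the geodesic is almost surely unique, but almost surely some pairs of points are joined by two distinct geodesics.

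\medskip\noindent\textbf{(P5)} \cite{DSV} Let $\pi$ be the geodesic from $(0,0)$ to $(1,0)$, and fix $s\in(0,1)$. Let $x_{s,\tau}$ maximise $\LL(0,0;s,x)+\LL(s+\tau,x;1,0)$. Centre the time slab $[s,s+\tau]$ at $x_{s,\tau}$ and rescale it to unit duration. As $\tau\to0$, the rescaled landscape and the rescaled positions $\pi(s),\pi(s+\tau)$ converge jointly in law to $(\LL,X,Y)$, where $(X,Y)$ is the maximiser of
\begin{equation}\label{eq:bessel}
B(x)-R(x)+\LL(0,x;1,y)-B(y)-R(y).
\end{equation}
Here $B$ is a two-sided Brownian motion and $R$ is a two-sided Bessel-3 process, suitably normalised, and $B,R,\LL$ are independent.

\medskip
Since $x_{s,\tau}$ is independent of the slab, the rescaled landscape in (P5) has exactly the law of $\LL$, for every $\tau$.

\subsection{A single detour}

The \emph{deficit} of the route from $P$ to $Q$ via $U_1,U_2$ is
\[
\Delta=\LL(P;Q)-\LL(P;U_1)-\LL(U_1;U_2)-\LL(U_2;Q).
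\]

\begin{lemma}\label{lem:detour}
Fix $g>0$. There are times $0<t_1<t_2<1$, a number $\delta\in(0,1)$, a bounded interval $J$, a nonempty open set $O\subset\R^2$, and an event $\mathcal E$ of positive probability depending on $\LL$ in the slab $[0,1]$, with the following property. On $\mathcal E$ there are points $U_1,U_2$ at times $t_1,t_2$ such that, for all $(x,y)\in O$:
\begin{enumerate}
\item[(i)] every geodesic from $(0,x)$ to $(1,y)$ stays at distance between $\delta$ and $1/\delta$ from every point of $J$;
\item[(ii)] every geodesic from $U_1$ to $U_2$ stays inside $J$, at distance at least $\delta$ from its ends;
\item[(iii)] the route from $(0,x)$ to $(1,y)$ via $U_1,U_2$ has $|J|\,\Delta\le g(t_2-t_1)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take two distinct geodesics with the same endpoints, and restrict them to a maximal interval on which they differ. This gives points $P,Q$ whose leftmost and rightmost geodesics satisfy $\pi_-<\pi_+$ at all interior times.

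Either $\pi_+$ passes to the right of the chord $PQ$, or $\pi_-$ passes to the left of it. After a reflection, assume the former. If $v$ is the slope of the chord, then
\[
\max_t(\pi_+(t)-vt)>\max_t(\pi_-(t)-vt).
\]
Indeed, a maximum on the right attained at an interior time is beaten by $\pi_+$ at that time. A maximum attained at an endpoint is beaten where $\pi_+$ crosses the chord. The inequality persists for a nearby rational $v$. Shear by this $v$.

Choose a closed rational interval $J$ that contains $\max\pi_+$ in its interior and is disjoint from the range of $\pi_-$. Choose $U_1,U_2$ on $\pi_+$, at rational times close to a time where the maximum is attained. Any geodesic from $U_1$ to $U_2$ extends to one from $P$ to $Q$. By compactness, (ii) holds once the two times are close enough together.

The route from $P$ to $Q$ via $U_1,U_2$ has zero deficit. By continuity, (iii) holds for all endpoints close enough to $P$ and $Q$.

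Now take rational times $s',t'$ just inside those of $P,Q$. Consider geodesics from $(s',x)$ to $(t',y)$, with $x<\pi_-(s')$ and $y<\pi_-(t')$. Each lies weakly to the left of $\pi_-$, because a unique geodesic with rational endpoints can be placed between the two. As $x\uparrow\pi_-(s')$ and $y\uparrow\pi_-(t')$, every limit is a geodesic. The restriction of $\pi_-$ is leftmost, so the limit equals $\pi_-$. Hence (i) and (iii) hold on some rational rectangle $O$, for some rational $\delta$.

There are countably many choices of the rational data and of the reflection, so one choice occurs with positive probability. Map $[s',t']$ to $[0,1]$ by the symmetries in (P4). Shears and reflections preserve deficits. Both sides of (iii) scale like time, so (iii) is preserved too.
\end{proof}

In the limit (P5) we have
\begin{equation}\label{eq:positive}
\Prob\big(\LL\in\mathcal E,\ (X,Y)\in O\big)>0 .
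\end{equation}
To see this, pick $(x_0,y_0)\in O$ with $x_0\ne y_0$, and a smooth compactly supported function $\zeta$ with a unique maximum at $x_0$ and a unique minimum at $y_0$. Replace $B$ by $B+m\zeta$, up to an additive constant. The function \eqref{eq:bessel} is continuous and bounded above, so its maximiser tends to $(x_0,y_0)$ as $m\to\infty$. For large $m$ the event therefore has positive probability under the shifted law. By the Cameron--Martin theorem it does so under the original law.

\subsection{Detours on many scales}

Let $Z_g^a$ be the partition function for the shifted teacher $\gamma+\lambda a$. Define the rescaled gain
\[
w_T(a)=2^{1/3}T^{-1/3}\int_0^1\!\!\int_0^1\ln\frac{Z_g^a(0,x;T,y)}{Z(0,x;T,y)}\,dx\,dy\ \ge0 .
\]

\begin{proposition}\label{prop:gain}
If $H\le2/3$ and $g>0$, there is $K<\infty$ such that $\int_{-K}^K\E w_T(a)\,da\to\infty$ as $T\to\infty$.
\end{proposition}

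\begin{proof}
Fix a sequence $T\to\infty$. By (P3) and Skorokhod's representation, we may assume that $\LL_T\to\LL$ almost surely. We may also assume that $\gamma_{Tt}/\lambda\to\Gamma(t)$ uniformly on $[0,1]$, with $\Gamma$ independent of $\LL$. Here $\Gamma=0$ if $H<2/3$, and $\Gamma$ is a fractional Brownian motion if $H=2/3$.

\emph{Step 1: good blocks.} Call a block $I=[s,s+\tau]\subset[0,1]$ \emph{good} if:
\begin{itemize}
\item its rescaled landscape is in $\mathcal E$, and the rescaled endpoints of $\pi$ are in $O$;
\item $|\Gamma(t)-\Gamma(s)|\le\delta\tau^{2/3}/2$ on $I$;
\item $\sup_{[0,1]}|\pi-\Gamma|\le K-1$.
\end{itemize}
For fixed $s$, the lower limit as $\tau\to0$ of the probability of the first condition is at least the probability in Eq.~\eqref{eq:positive}. This follows from (P5). Since the law of the rescaled landscape does not depend on $\tau$, the event $\mathcal E$ can be approximated by open sets uniformly in $\tau$.

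The second condition is independent of the first. By self-similarity its probability is a positive constant. We can therefore fix $K$ and $p_0>0$ so that $\liminf_{\tau\to0}\Prob([s,s+\tau]\text{ is good})\ge p_0$ for every $s\in(0,1)$.

Integrate over $s$ and use Fatou's lemma. For every small $\tau$, some grid $s_0+\tau\mathbb Z$ has good blocks of expected total length at least $p_0/2$. Fix an integer $N$, and choose such grids for small scales $\tau_1>\dots>\tau_N$ with
\begin{equation}\label{eq:separation}
(2/\delta)\,\tau_{j+1}^{2/3}<(\delta/2)\,\tau_j^{2/3}.
\end{equation}

\emph{Step 2: the detours do not conflict.} To a good block $I=[s,s+\tau]$ of one of these grids attach the interval of shifts
\[
J_I=x_{s,\tau}-\Gamma(s)+\tau^{2/3}J .
\]
By Lemma~\ref{lem:detour}(i), for $a\in J_I$ and $t\in I$,
\begin{equation}\label{eq:whitney}
(\delta/2)\,\tau^{2/3}\le|\pi(t)-\Gamma(t)-a|\le(2/\delta)\,\tau^{2/3}.
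\end{equation}
In particular $J_I\subset[-K,K]$ if $\tau_1$ is small. Equations~\eqref{eq:separation} and \eqref{eq:whitney} show that, for each $a$, the good blocks with $a\in J_I$ have disjoint interiors.

For a given $a$, follow $\pi$ outside these blocks, and take the detour via $U_1^I,U_2^I$ inside each of them. The deficit $\Delta_I$ of that detour satisfies
\begin{equation}\label{eq:cost}
|J_I|\,\Delta_I\le g(t_2-t_1)|I|/2 .
\end{equation}

\emph{Step 3: return to finite $T$.} The route for $a$ has finitely many marked points: the ends of the chosen blocks, and the points $U_i^I$. Only finitely many routes occur as $a$ varies. In the Chapman--Kolmogorov equation for $Z^a_g$, restrict each marked point to an interval of length one in unscaled units, and apply Jensen's inequality. Use Eq.~\eqref{eq:jensen} on each segment from $U_1^I$ to $U_2^I$, and $Z_g^a\ge Z$ on all other segments. Integrating over $a$ gives
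\begin{equation}\label{eq:transfer}
\int_{-K}^Kw_T(a)\,da\ge\sum_{I\text{ good}}\Big(g\int m_{I,T}(t)\,dt-|J_I|\,\Delta_I\Big)-o(1).
\end{equation}
The time integral is over the segment from $U_1^I$ to $U_2^I$, in rescaled units. The quantity $m_{I,T}(t)$ is the probability that $(X_{Tt}-\gamma_{Tt})/\lambda\in J_I$ under the unplanted polymer measure for this segment, averaged over the endpoints in their unit intervals. The scale factors cancel because $2^{1/3}T^{-1/3}\cdot T/\lambda=1$.

We claim that $m_{I,T}(t)\to1$ at interior times. Locally uniform convergence shows that, within any compact set, the polymer has vanishing mass away from the geodesics from $U_1^I$ to $U_2^I$.

To exclude escape to infinity, consider unscaled endpoints $(s,x)$ and $Q$, an intermediate time $u$, and $z_0\ge x$. The monotone ratio in (P1) gives
\[
\int_{z_0}^\infty Z(s,x;u,z)Z(u,z;Q)\,dz\le\frac{Z(s,x;u,z_0)}{Z(s,z_0;u,z_0)}\,Z(s,z_0;Q).
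\]
Take $z_0=\lambda z_1$ with $z_1$ fixed and large. By the parabolic decay of $\LL$, the right side is $o(Z(s,x;Q))$. The left tail is treated in the same way. Lemma~\ref{lem:detour}(ii) and the bound on the oscillation of $\Gamma$ now prove the claim.

By Eqs.~\eqref{eq:cost} and \eqref{eq:transfer}, each good block contributes at least $g(t_2-t_1)|I|/2$ in the limit. Fatou's lemma gives
\[
\liminf_{T\to\infty}\int_{-K}^K\E w_T(a)\,da\ge Np_0\,g(t_2-t_1)/4 .
\]
Since $K$ does not depend on $N$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $|t-3T|\le1$ and $|a|\le K$. In $Z_g(\hat0;\hat t)$, restrict the positions at times $T$ and $2T$ to the interval $\gamma_T-\lambda a+[0,1]$. Discard the contacts before $T$ and after $2T$. Seen from this interval, the teacher between $T$ and $2T$ has the law of $\gamma+\lambda a$. Jensen's inequality and (P2) give
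\[
\Psi_g(t)\ge2^{-1/3}T^{1/3}\,\E w_T(a)-C_K\big(T^{1/3}+T^{2H-1}\big).
\]
We have $2H-1\le1/3$. Averaging over $a$ and using Proposition~\ref{prop:gain} shows that $g$ binds.
\end{proof}

\section{Fast teacher: $H>2/3$}\label{sec:fast}

\subsection{Weak signal}

A chain of contacts can avoid a large elastic cost only if the teacher keeps returning to the same place. We show by induction on scales that it does not return often enough. The induction is in the spirit of Ref.~\cite{SSZ}, with the teacher's returns in the role played there by visits of near-geodesics to the defect.

Fix
\[
0<\eta\le\tfrac14\big(H-\tfrac23\big),\qquad b=\tfrac13+\eta,\qquad p=\lceil2/\eta\rceil .
\]
Constants in this subsection are uniform in $g\le1$. For an interval $I$ of length $\ell$, put $\theta_\ell=\ell^{-1/3}$ and
\[
\mathcal S(I)=\sum_{n\ge1}g^n\int_{\substack{s_1<\dots<s_n\\ s_i\in I}}(s_1-\inf I)^{-1/2}\,e^{\theta_\ell|\gamma_{s_n}-\gamma_{s_1}|}\prod_{k<n}e^{(s_{k+1}-s_k)/24}Z(\hat s_k;\hat s_{k+1})\,ds .
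\]
Let $G(I)=\ln(1+\mathcal S(I))$, and $G_\ell=G([0,\ell])$. As in Eq.~\eqref{eq:annealed}, $\E_\xi\mathcal S(I)\le C\exp(C\ell+\operatorname{osc}_I\gamma)$ for $\ell\ge1$. This gives the crude bound
\begin{equation}\label{eq:crude}
\|G_\ell\|_{2p}\le C\ell .
\end{equation}

We need two properties of fractional Brownian motion. First, the variance of $\gamma_t$ given the path up to time $s$ is at least $c(t-s)^{2H}$ \cite{MVN}.

Second, for each $r>0$ there is $k_0$ with the following property. Take two intervals of equal length whose starting points are at least $k_0$ lengths apart. Then the increments on the two intervals have canonical correlation at most $r$. This is the local independence theorem of Norros and Saksman \cite{NS}, combined with self-similarity. By hypercontractivity \cite{Nelson}, nonnegative functions $F,F'$ of the two sets of increments satisfy
\begin{equation}\label{eq:hyper}
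\E[FF']\le\|F\|_{1+r}\|F'\|_{1+r}.
\end{equation}
We take $r=\eta/8$.

\begin{lemma}\label{lem:induction}
There is $\ell_0$, independent of $g\le1$, such that for $\ell\ge\ell_0$ and $M=\lfloor\ell^{\eta/20}\rfloor$,
\[
\|G_\ell\|_p\le\ell^b\quad\Longrightarrow\quad\|G_{M\ell}\|_p\le(M\ell)^b .
\]
\end{lemma}

\begin{proof}
Divide $[0,M\ell]$ into blocks $I_1,\dots,I_M$ of length $\ell$. In this proof write $G^i=G(I_i)$, $G^*=\max_iG^i$ and $\theta=\theta_\ell$. We may assume $M\ge8$, so that $\theta_{M\ell}\le\theta/2$.

\emph{Step 1: a pathwise recursion.} Consider a chain of contacts, and let $S$ be the set of blocks it visits. List its first and last contact in each of these blocks. Let $V$ be the total variation of $\gamma$ along this list.

Bound each factor joining two different blocks by Eq.~\eqref{eq:pp}. Its singular prefactor is at most the weight $(s_1-\inf I_i)^{-1/2}$ of the later block. The integrand of $\mathcal S([0,M\ell])$ is then at most the product of the integrands of $\mathcal S(I_i)$ over $i\in S$, multiplied by
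\[
\exp\big(MD_{M\ell}+C_0\theta^2M\ell-\theta V/2\big).
\]
Let $N$ be the largest number of blocks on which $\gamma$ meets a common spatial interval of length $\ell^H$. If $V\le\ell^H$, then $|S|\le N$. If $V>\ell^H$, the factor $e^{-\theta V/2}$ is at most $\exp(-\ell^{H-1/3}/2)$. Summing over $S$ gives
\[
G_{M\ell}\le R+\max\Big\{NG^*,\ \sum_iG^i-\tfrac12\ell^{H-1/3}\Big\},\qquad R=MD_{M\ell}+C_0\theta^2M\ell+M+2 .
\]
For large $\ell$ we have $\|R\|_p\le CM^{4/3}\ell^{1/3}\ln\ell\le\ell^b$.

Call a block \emph{large} if $G^i>\ell^{b+\eta}$. The other blocks contribute at most $M\ell^{b+\eta}\le\frac12\ell^{H-1/3}$ to the sum. If there are more than $2k_0$ large blocks, one of them is at least $k_0$ blocks away from a block attaining $G^*$. Therefore
\begin{equation}\label{eq:recursion}
G_{M\ell}\le R+(M^{1/3}+2k_0)G^*+MG^*\mathbf 1_{N>M^{1/3}}+M\sum_{|i-j|\ge k_0}G^i\,\mathbf 1_{I_j\text{ large}} .
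\end{equation}

\emph{Step 2: returns of the teacher.} By self-similarity, take $\ell=1$ when estimating $N$. Put $\varepsilon=(H-2/3)/2$. The oscillation of $\gamma$ on every block is at most $M^\varepsilon$, except with probability smaller than any power of $M$. In that case
\[
N\le\max_{0\le i<M}\#\{j:\ i\le j<M,\ |\gamma_j-\gamma_i|\le3M^\varepsilon\}.
\]
Given the path up to an integer time $j'<j$, the point $j$ is counted with probability at most $CM^\varepsilon(j-j')^{-H}$. By successive conditioning, the $k$th moment of each count is at most
\[
k!\,(CM^{\varepsilon+1-H})^k=k!\,(CM^{1/3-\varepsilon})^k .
\]
So $\Prob(N>M^{1/3})$ is smaller than any power of $M$, and hence of $\ell$. By Eq.~\eqref{eq:crude} and Cauchy--Schwarz, the third term of Eq.~\eqref{eq:recursion} is $o(1)$ in $L^p$.

\emph{Step 3: distant large blocks.} Given $\gamma$, the $G^i$ are independent, and the conditional law of $G^i$ depends only on the increments in $I_i$. Apply Eq.~\eqref{eq:hyper} to the conditional expectations. For $|i-j|\ge k_0$,
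\[
\|G^i\,\mathbf 1_{I_j\text{ large}}\|_p\le\|G_\ell\|_{p(1+r)}\ \Prob(G_\ell>\ell^{b+\eta})^{1/(p(1+r))}.
\]
Interpolating between the hypothesis and Eq.~\eqref{eq:crude} bounds the first factor by $C\ell^{b+2r}=C\ell^{b+\eta/4}$. Markov's inequality bounds the second by $\ell^{-\eta/2}$. The last term of Eq.~\eqref{eq:recursion} thus has norm at most $CM^3\ell^{b-\eta/4}\le\ell^b$.

Finally $\|G^*\|_p\le M^{1/p}\ell^b$. Altogether,
\[
\|G_{M\ell}\|_p\le\big((M^{1/3}+2k_0)M^{1/p}+3\big)\ell^b\le(M\ell)^b
\]
for large $\ell$, since $1/3+1/p<b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By dominated convergence, $\|G_{\ell_0}\|_p\le\ell_0^b$ for all sufficiently small $g$. Lemma~\ref{lem:induction} propagates this bound along a sequence of scales. Given $t\ge\ell_0$, let $\ell$ be the first of these scales with $\ell\ge t$. Then $\ell\le t^{1+\eta/20}$.

In Eq.~\eqref{eq:series}, bound the first factor by Eq.~\eqref{eq:pp} and the last by Eq.~\eqref{eq:pl}, with $\theta=\theta_\ell$. This gives
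\[
e^{t/24}\int e^{\theta_\ell|y|}Z_g(\hat0;t,y)\,dy\le\exp\big(G_\ell+2D_\ell+C_0\ell^{1/3}\big).
\]
Divide by $\mathcal Z_g(t)\ge\mathcal Z_0(t)$ and use (P2). The posterior mean of $e^{\theta_\ell|x_t|}$ is at most $e^\beta$, where $\|\beta\|_2\le C\ell^b$. Hence
\[
\|x_t\|_2\le C\ell^{b+1/3}\le Ct^{2/3+2\eta}.
\]
Since $2/3+2\eta<H$, the error is unbounded, and part (a) shows that $g\le g_c$. Thus $g_c>0$. As $\eta$ can be taken arbitrarily small, the bound on $\E x_t^2$ also follows.
\end{proof}

\subsection{Sharpness of the transition}

A student who follows a fast teacher must earn a reward that covers the elastic cost $t^{2H-1}$. Any increase in $g$ then leaves a surplus of the same order.

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Suppose that $\RMSE(t)\le\delta^2t^H$ along a sequence $t\to\infty$, with $\delta=\delta_t\to0$. We may assume $\delta\ge t^{-H}$. We show that every $g'>g$ binds, so that $g\ge g_c$.

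Let $\mathcal W=\{y:|y-\gamma_t|\le\delta t^H\}$ and
\[
F_g=\ln\int_{\mathcal W}Z_g(\hat0;t,y)\,dy+\frac t{24}.
\]
Recall that $t^{1/3}=o(t^{2H-1})$. By (P2),
\[
\E F_0\le-\frac{\E(|\gamma_t|-\delta t^H)_+^2}{4t}+O(t^{1/3})\le-ct^{2H-1},\qquad \|(F_0)_-\|_2\le Ct^{2H-1}.
\]
By Markov's inequality, the posterior gives $\mathcal W$ mass at least $1/2$, except with probability $2\delta^2$. When it does, $F_g\ge\ln\mathcal Z_0(t)+t/24-\ln2$. In all cases $F_g\ge F_0$. Therefore $\E F_g\ge-o(t^{2H-1})$. Convexity in $g$ now gives
\[
\E F_{g'}\ge\frac{g'}g\,\E F_g-\Big(\frac{g'}g-1\Big)\E F_0\ge c't^{2H-1},\qquad c'>0 .
\]

It remains to end the path on the teacher. Let $|t'-(1+\delta)t|\le1$, and let $\nu$ be the probability measure on $\mathcal W$ with density proportional to $Z_{g'}(\hat0;t,y)$. By Jensen's inequality,
\[
\ln Z_{g'}(\hat0;\widehat{t'})\ge F_{g'}-\frac t{24}+\int\ln Z(t,y;\widehat{t'})\,\nu(dy).
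\]
Given $\gamma$, the measure $\nu$ is independent of the noise after time $t$. So (P2) gives
\[
\Psi_{g'}(t')\ge c't^{2H-1}-Ct^{1/3}-C\,\frac{\delta^2t^{2H}+(\delta t)^{2H}}{\delta t}=(c'-o(1))\,t^{2H-1}.
\]
This is Eq.~\eqref{eq:binds}. The proof of Theorem~\ref{thm:main} is complete.
\end{proof}

\section{Phase diagram for the Brownian teacher}\label{sec:diagram}

For $H=1/2$, Theorem~\ref{thm:main} confirms the phase diagram conjectured in Ref.~\cite{KL}, in the continuum model. Throughout the quadrant $\epsilon_{\rm S},\epsilon_{\rm T}>0$, the error is bounded and $\alpha=1/2$. This holds for all positive noise strengths and for all diffusion constants of the student and the teacher.

The heuristic argument of Ref.~\cite{KL} also predicts that, at fixed $\epsilon_{\rm S}$, the error grows until it reaches a plateau of order $\epsilon_{\rm T}^{-2}$. This quantitative picture cannot persist to weak signal.

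\begin{proposition}\label{prop:plateau}
For $H=1/2$ and fixed $A$, there is $c>0$ such that $\sup_t\RMSE(t)\ge cg^{-8/3}$ for all small $g$.
\end{proposition}

\begin{proof}
First take $g=0$. The process $y\mapsto\LL(0,0;1,y)+y^2$ is stationary and not constant. If $\LL(0,0;1,\cdot)$ were almost surely maximal at $0$, the increments of this process would be bounded by the square of the distance, which would make it constant. So with positive probability the maximum is not at $0$. By continuity and (P3), there is $\delta>0$ such that $\Prob(|x_t|\ge\delta t^{2/3})\ge\delta$ for all large $t$.

Now use the smeared signal $gV_r$. By the Cameron--Martin theorem, the posterior is the unplanted one evaluated on the field $\xi+gV_r(x-\gamma_s)$. The likelihood ratio of this field on $[0,t]$ against white noise has second moment
\[
\E\exp\Big(g^2\int_0^t(V_r*V_r)(\gamma_s-\gamma_s')\,ds\Big)\le\sum_{n\ge0}(Cg^2\sqrt t)^n,
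\]
where $\gamma'$ is an independent copy of $\gamma$ and $C$ depends only on $A$.

Take $t=c_1g^{-4}$, with $c_1$ a small constant. The law of $x_t$ is then within total variation distance $\delta/2$ of its law at $g=0$. The bound is uniform in $r$, so it holds for $r\to0$. The teacher is only at distance $O(\sqrt t)$, and hence $\RMSE(t)\ge ct^{2/3}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have studied the continuum planted directed polymer on the line with a fractional Brownian teacher. There are three main results. 1) For $H\le2/3$ the tracking error is bounded at every positive signal strength, which proves the continuum form of the conjecture of Ref.~\cite{KL}. 2) For $H>2/3$ the threshold is positive and finite. 3) That threshold separates bounded error directly from error at least as large in order as the teacher's displacement.

The closest earlier work concerns a straight defect. Tang and Lyuksyutov \cite{TL} and Hwa and Nattermann \cite{HN} predicted that an arbitrarily weak columnar defect localises a directed polymer in $1+1$ dimensions. Basu, Sidoravicius and Sly \cite{BSS} proved the zero-temperature statement for Poissonian and exponential last passage percolation. Their averaging over translates and their accumulation over scales are the starting point of Sec.~\ref{sec:slow}. Sarkar, Sly and Zhang \cite{SSZ} showed that the resulting gain is smaller than any power of the defect strength. Alexander and Y{\i}ld{\i}r{\i}m \cite{AY} bounded the pinning threshold of a straight defect for lattice polymers at high temperature. Pinning to a random path without bulk disorder is the random walk pinning model studied by Birkner and Sun \cite{BS}.

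On the inference side, McCulloch and Nahum \cite{MN} analyse the teacher--student problem in two and three dimensions. They argue that a diffusive teacher acts on large scales like a static defect, because the polymer is superdiffusive. Our theorem shows that in one dimension the same comparison of exponents decides whether a transition exists, and it settles the borderline case. Bayesian monitoring of a diffusing particle in one dimension is also studied in Ref.~\cite{GGLD}.

Several questions remain. The conjecture for the lattice model of Ref.~\cite{KL} is still open: our proof uses the exact scaling limit (P3), which is not available there. We have not determined what happens at $g=g_c$ for $H>2/3$. Finally, our argument for $H\le2/3$ gives no explicit upper bound on the error as $g\to0$. The work on straight defects \cite{TL,HN,SSZ} suggests that Proposition~\ref{prop:plateau} is far from sharp, and that the error diverges faster than any power of $1/g$.

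\end{document}
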